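# When Does Robust RVI Q-Learning Settle on a Solution?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust average-reward Bellman equation can have a continuum of solutions that do not differ by constants. We ask whether robust relative value iteration (RVI) Q-learning then converges to one of them. For nonincreasing Robbins–Monro stepsizes, the exact condition that guarantees this is $\sum_n\alpha_n^{3/2}<\infty$. For Kullback–Leibler (KL) and Chi-square sets of every radius, we give a 33-state problem on which the iterates almost surely fail to converge whenever this series diverges. The failure is caused by robustness. In every weakly communicating non-robust MDP, we prove convergence to a single solution as soon as $\sum_n\alpha_n^2\log n<\infty$. For $\alpha_n=n^{-p}$, this extends the known range $p>2/3$ to all $p>1/2$. In the new range the sampling noise selects the limit, and we identify the selection rule.

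## 1 Introduction

Robust reinforcement learning guards against model mismatch by optimizing the worst case over an uncertainty set of transition kernels (Iyengar, 2005). For the average-reward criterion, Wang et al. (2023) introduced robust RVI Q-learning, which sees only samples from the nominal kernel. They supplied unbiased estimators for five uncertainty models. They also noted that the solution set of the robust Bellman equation is hard to describe, and stated convergence to a solution that may depend on the initialization and the sample path.

Their analysis assumes that every kernel in the uncertainty set is unichain. This assumption makes the normalized solution unique (Proposition 3.2), and it is easily violated. A KL ball of radius $\delta$ lets nature delete any transition of probability below $1-e^{-\delta}$. An irreducible nominal chain can thus split into several closed classes with the same average reward, and the solutions can form a continuum.

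Do the iterates then converge to one solution, and if so, which? The mean ODE cannot tell us, since every normalized solution is a rest point.

### 1.1 Challenges and Contributions

**We show that robust RVI Q-learning can fail to converge, and we find the exact threshold.** The iterates fluctuate at scale $\sqrt{\alpha_n}$. At a tie between actions, or between worst-case kernels, these fluctuations create a drift of order $\alpha_n^{3/2}$ per step along the solution set. Samples come from the nominal kernel, so the noise inside one worst-case class depends on the values of the other classes. We use this dependence to turn the drift into a rotation (Theorem 4.1). The result covers the multi-level Monte-Carlo estimator of Wang et al. (2023) and every other estimator in a natural class.

**We prove that non-robust RVI Q-learning converges for almost all nonincreasing Robbins–Monro stepsizes.** The same drift is present, and its sum may be infinite. The difficulty is that two classes may drift at the same rate, so their motion must be computed up to a convergent remainder. We do this using strong approximation and the sublinearity of the zero-reward Bellman operator (Theorem 5.1).

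**We identify the limit.** Each optimal recurrent class has a maximization-bias rate. When $\sum_n\alpha_n^{3/2}=\infty$, the non-robust limit is the least solution compatible with its values on the classes of largest rate. If one class has the largest rate, the limit depends on neither the initialization nor the sample path.

### 1.2 Related Work

**Robust average-reward RL.** Finite-sample results include Xu et al. (2025), Yang et al. (2026) and, under weak communication, Lu et al. (2026). These concern the gain, the policy, or a unique relative value function.

**RVI Q-learning with many solutions.** Abounadi et al. (2001) proved convergence in a setting with a unique solution. Schweitzer and Federgruen (1978) described the non-robust solution set. For weakly communicating MDPs, Wan et al. (2024) proved convergence to this set. Yu et al. (2024) obtained a single limit for stepsizes of order $1/n$ or $1/(n\log n)$. Both allow asynchronous updates, which we do not treat. Kar et al. (2026) give finite-time bounds.

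The closest work is Bravo and Cominetti (2024), on stochastic iterations of nonexpansive maps. For $\alpha_n=n^{-p}$, their criterion for a single limit requires $p>2/3$. We show that this restriction is necessary for robust RVI Q-learning and unnecessary for the non-robust algorithm.

**Noise-induced drift.** Maximization bias goes back to Thrun and Schwartz (1993). Zhang et al. (2024) and Zhang and Xie (2026) show that ties cause a bias of order $\sqrt\alpha$ under constant stepsizes. Their fixed point is unique, so the bias does not accumulate. Our proof of Theorem 4.1 borrows the Poisson-equation method (Benveniste et al., 1990) and the anti-concentration argument of Brandière and Duflo (1996).

## 2 Preliminaries and Problem Formulation

**Robust average-reward MDPs.** States and actions are finite, and the available actions may depend on the state. Each pair $(s,a)$ has a reward $r(s,a)$, a nominal law $\mathsf P^a_s$, and a compact uncertainty set $\mathcal P^a_s\ni\mathsf P^a_s$. Put

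$$\sigma_{s,a}(V)=\min_{p\in\mathcal P^a_s}pV,\qquad V_Q(s)=\max_aQ(s,a),\qquad \mathbf HQ(s,a)=r(s,a)+\sigma_{s,a}(V_Q).$$

We write $e$ for the all-ones vector, $\|\cdot\|$ for the sup norm, and $\operatorname{Span}x=\max x-\min x$. The optimal robust Bellman equation is

$$Q=\mathbf HQ-ge.\tag{1}$$

The gain $g$ is the same for all solutions, so we call $Q$ itself a solution.

**Robust RVI Q-learning.** The algorithm updates all pairs by

$$Q_{n+1}=Q_n+\alpha_n\big(\hat{\mathbf H}Q_n-f(Q_n)e-Q_n\big).\tag{2}$$

Let $\mathcal F_n$ be the history. The noise $M_{n+1}=\hat{\mathbf H}Q_n-\mathbf HQ_n$ satisfies

$$\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le C(1+\|Q_n\|^2).\tag{3}$$

The following assumptions hold throughout.

**Assumption 1.** Equation (1) has a solution. With $r$ replaced by $0$, its only solutions are constant.

**Assumption 2.** The offset $f$ is Lipschitz, $f(Q+ce)=f(Q)+c$, and $f(cQ)=cf(Q)$.

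**Assumption 3.** The stepsizes $\alpha_n\in(0,1]$ are nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.

Assumption 1 holds in every weakly communicating non-robust MDP. Existence is classical (Puterman, 1994). For $r=0$, the minimizers of $V_Q$ are closed under all actions and the maximizers are closed under a greedy policy, so the two sets meet.

Let $\mathcal Q$ be the set of solutions with $f(Q)=g$. Our question is whether $Q_n$ converges to a point of $\mathcal Q$.

## 3 Unique Solutions and Fast Stepsizes

This section records what established methods give.

**Proposition 3.1.** Almost surely, $(Q_n)$ is bounded and $\operatorname{dist}(Q_n,\mathcal Q)\to0$. In particular, $f(Q_n)\to g$.

**Proposition 3.2.** The set $\mathcal Q$ is a single point if every policy and every kernel in the uncertainty set induce a unichain. The same holds, with no chain condition, for contamination and total variation sets of radius $\delta\in(0,1)$.

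**Theorem 3.3 (Fast stepsizes).** If $\sum_n\alpha_n^{3/2}<\infty$, then $Q_n$ converges almost surely to a point of $\mathcal Q$.

Proposition 3.1 follows the ODE argument of Abounadi et al. (2001) and Wang et al. (2023). Theorem 3.3 follows the argument of Bravo and Cominetti (2024).

## 4 Robust RVI Q-Learning with Slow Stepsizes

Fix $\delta>0$. The ball around a nominal law $p$ consists of the laws $q\ll p$ with $\sum_x q(x)\log\frac{q(x)}{p(x)}\le\delta$ (KL), or with $\sum_x\frac{(q(x)-p(x))^2}{p(x)}\le\delta$ (Chi-square).

**Definition 4.1.** An estimator $\hat\sigma$ is *natural* if:

1. It draws finitely many nominal samples by a possibly randomized stopping rule that ignores $V$, independently across pairs and iterations.
2. It uses $V$ only at sampled states, and $\hat\sigma(cV+be)=c\,\hat\sigma(V)+b$ for $c>0$.
3. It is unbiased with finite variance for every nominal law on two points.

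The multi-level Monte-Carlo estimator is natural. It is an affine combination of support functions of empirical balls, which gives the second property. The third is Theorem 5.1 of Wang et al. (2023).

**Theorem 4.1 (Exact threshold).** For either divergence and every $\delta>0$, there is a robust MDP with 33 states and an irreducible nominal chain that satisfies Assumption 1 and has the following property. For every natural estimator, every initialization, and all $f$ and $(\alpha_n)$ satisfying Assumptions 2 and 3,

$$\mathbb P(Q_n\text{ converges})=\begin{cases}1,&\sum_n\alpha_n^{3/2}<\infty,\\[2pt]0,&\sum_n\alpha_n^{3/2}=\infty.\end{cases}$$

**The construction.** Let $\epsilon_0=1-e^{-\delta}$ for KL and $\epsilon_0=\delta/(1+\delta)$ for Chi-square. Nature can delete an outcome exactly when its probability is at most $\epsilon_0$. Fix $\epsilon\in(0,\epsilon_0)$.

Write $[x\,|\,y]$ for the nominal law with mass $1-\epsilon$ on $x$ and $\epsilon$ on $y$. Over its ball, the mass of $y$ ranges over $[0,\beta]$ for some $\beta\in(0,1]$. Hence

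$$\sigma(V)=V(x)-\beta\,[V(x)-V(y)]_+.\tag{4}$$

For each $i\in\mathbb Z/3\mathbb Z$, take eleven states $1_i,\dots,11_i$. State $1_i$ has two identical actions, and every other state has one action.

| State | Reward | Nominal transition |
|---|---|---|
| $1_i$ | 0 | $[2_i\mid 11_i]$ |
| $2_i$ | 0 | $3_i$ |
| $3_i$ | 0 | $[4_i\mid 7_i]$ |
| $4_i$ and $7_i$ | 0 | $[5_i\mid 8_{i-1}]$ |
| $5_i$ | 0 | $6_i$ |
| $6_i$ | 0 | $[1_i\mid 9_{i+1}]$ |
| $8_i$ | 3 | $2_i$ |
| $9_i$ | 1 | $2_i$ |
| $10_i$ | 0 | $[8_i\mid 2_{i+1}]$ |
| $11_i$ | 3 | $10_i$ |

Nature can close each ring $1_i\to2_i\to\dots\to6_i\to1_i$. A solution has a constant level $u^i$ on ring $i$, and the possible levels form a triangle modulo constants.

The agent's tie at $1_i$ pushes $u^i$ up, at a rate that grows with $u^{i+1}$. Nature's tie at $3_i$ pushes it down, at a rate that grows with $u^{i-1}$. Up to a common shift and a change of time, the resulting motion inside the triangle is the rotation $\dot u^i=u^{i+1}-u^{i-1}$. Appendix B derives this motion and excludes convergence to the sides and to the center.

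## 5 Non-Robust RVI Q-Learning

Now let $\mathcal P^a_s=\{\mathsf P^a_s\}$ and $\hat{\mathbf H}Q(s,a)=r(s,a)+V_Q(s')$, with an independent sample $s'\sim\mathsf P^a_s$ for each pair and iteration.

Call a pair *critical* if it has positive mass under some invariant state-action distribution with average reward $g$. Choose such a distribution $\mu$ with maximal support. The recurrent classes of the policy $\pi(a|s)\propto\mu(s,a)$ divide the critical pairs into *classes* $\mathcal C_1,\dots,\mathcal C_k$. For $y\in\mathbb R^{\mathcal C_j}$, define

$$G_jy(s,a)=\sum_{s'}\mathsf P^a_s(s')\max_{b:(s',b)\in\mathcal C_j}y(s',b).$$

Let $\Sigma_j$ be diagonal with entries $\operatorname{Var}_{\mathsf P^a_s}(V_Q)$ for $(s,a)\in\mathcal C_j$. It is the same for every solution $Q$ (Lemma C.1). The *bias rate* of $\mathcal C_j$ is

$$\kappa_j=\lim_{t\to\infty}\frac{\mathbb E\max y(t)}t,\qquad dy=(G_jy-y)\,dt+\Sigma_j^{1/2}dB,\tag{5}$$

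where $B$ is a standard Brownian motion. Appendix C shows that the limit exists.

**Theorem 5.1 (Convergence and selection).** Let the MDP be weakly communicating, and let $\sum_n\alpha_n^2\log(n+1)<\infty$.

1. Almost surely, $Q_n$ converges to a point $Q_\infty\in\mathcal Q$.
2. Suppose also that $\sum_n\alpha_n^{3/2}=\infty$. Almost surely, $Q_\infty\le Q$ for every solution $Q$ that agrees with $Q_\infty$ on the classes of largest bias rate. If only one class has the largest rate, then $Q_\infty$ is deterministic and does not depend on $Q_0$.

**Example 5.1.** At a state $s$, two zero-reward actions each lead with equal probability to states of reward $+1$ and $-1$, which return to $s$. A state $s'$ has a zero-reward self-loop. Switching between $s$ and $s'$ costs $1$. The solutions allow any value of $V(s)-V(s')$ in $[-1,1]$.

The class of $s'$ has rate $0$. For the class of $s$, the difference $Z$ of the two action values in (5) is standard normal in equilibrium, and the mean of the four coordinates has drift $|Z|/4$. Its rate is therefore $1/\sqrt{8\pi}$. So for $\alpha_n=(n+1)^{-p}$ with $1/2<p\le2/3$, the learned difference $V(s)-V(s')$ tends to $1$ from every initialization.

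## 6 Conclusion

The condition $\sum_n\alpha_n^{3/2}<\infty$ is exactly what robust RVI Q-learning needs to guarantee a single limit under KL and Chi-square uncertainty. Contamination sets, total variation sets and non-robust MDPs do not need it. We have not settled whether it is necessary for Wasserstein sets, or for robust policy evaluation with the multi-level estimator. We also do not know whether the logarithm in Theorem 5.1 can be removed.

## A Notation and Proofs for Section 3

Constants $c,C>0$ may change from line to line. Put $t_n=\sum_{k<n}\alpha_k$ and $\tau_n=\sum_{k<n}\alpha_k^{3/2}$. For a sufficiently small constant $\theta>0$, depending on the MDP, define a slowly varying version of $\sqrt{\alpha_n}$:

$$b_0=1,\qquad b_{n+1}=(1-\theta\alpha_n)b_n+\theta\alpha_n^{3/2}.$$

By induction, $\sqrt{\alpha_n}\le b_n$ and $(1-\theta\alpha_n)b_n\le b_{n+1}\le b_n$. Telescoping gives

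$$\sum_{n\ge N}\alpha_n(b_n-\sqrt{\alpha_n})\le\frac{b_N}\theta,\qquad\sum_{n\ge N}\alpha_nb_n^2\le\sum_{n\ge N}\alpha_n^2+\frac{2b_N^2}\theta.\tag{6}$$

In particular, $b_n\to0$. The *filter* of a sequence $(M_n)$ is defined by $U_0=0$ and $U_{n+1}=(1-\alpha_n)U_n+\alpha_nM_{n+1}$.

Let $TQ=\mathbf HQ-ge$. This map is nonexpansive and commutes with adding constants. The unnormalized iterates $W_n=Q_n+\sum_{k<n}\alpha_k(f(Q_k)-g)e$ satisfy

$$W_{n+1}=W_n+\alpha_n(TW_n-W_n+M_{n+1}).\tag{7}$$

**Proof of Proposition 3.1.** We use two published results.

- If $T$ is sup-norm nonexpansive and has a fixed point, every trajectory of $\dot y=Ty-y$ converges to a fixed point (Borkar and Soumyanath, 1997).
- Consider a recursion with Lipschitz mean field $h$, Robbins–Monro stepsizes and noise as in (3). Suppose the origin is globally asymptotically stable for the field $\lim_{c\to\infty}h(cx)/c$. Then almost surely the iterates are bounded, and their limit set is invariant for $\dot x=h(x)$ (Borkar, 2009, Chapters 2 and 3).

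The mean ODE of (2) has solution $x(t)=y(t)+\rho(t)e$. Here $\dot y=Ty-y$ and $\dot\rho=g-f(y)-\rho$, with $y(0)=x(0)$ and $\rho(0)=0$. So $x(t)$ converges to a point of $\mathcal Q$. The maps $x(0)\mapsto x(t)$ are Lipschitz uniformly in $t$, so this convergence is uniform on compact sets.

Applied with $r=0$, these facts and Assumption 1 give the required stability of the origin. Applied with the true rewards, they show that every compact invariant set lies in $\mathcal Q$. ∎

We have $Q_n=W_n+(f(Q_n)-f(W_n))e$ and $f(Q_n)\to g$. Therefore $Q_n$ converges whenever $W_n$ converges modulo constants.

**Proof of Proposition 3.2.** Let $V,V'$ be the value functions of two solutions, and put $d=V-V'$. It suffices to show that $d$ is constant.

At a maximizer $s$ of $d$, choose an action greedy for $V$ and a law $p$ that is worst for $V'$. Then $d(s)\le pd$, so $p$ is supported on the maximizers. The symmetric choice keeps the minimizers closed. If $d$ were not constant, these choices would give one policy and one kernel with two disjoint closed sets.

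For contamination and total variation sets, $\sigma_{s,a}(V)=\delta\min V+\min_qqV$, where $q$ ranges over a set of nonnegative vectors of mass $1-\delta$. The first term is common to all pairs, so $\operatorname{Span}d\le(1-\delta)\operatorname{Span}d$. ∎

**Proof of Theorem 3.3.** Let $U$ be the filter of $M_{n+1}\mathbf 1\{\|Q_n\|\le K\}$. By Lemma D.1 and (6), almost surely $U_n\to0$ and $\sum_n\alpha_n\|U_n\|<\infty$. On the event $\sup_n\|Q_n\|\le K$, the sequence $Z_n=W_n-U_n$ obeys

$$Z_{n+1}=(1-\alpha_n)Z_n+\alpha_nT(Z_n+U_n).$$

For every solution $Q$, this gives $\|Z_{n+1}-Q\|\le\|Z_n-Q\|+\alpha_n\|U_n\|$, so $\|Z_n-Q\|$ converges. Thus $Z_n$ has a limit point, which is a solution by Proposition 3.1. Taking $Q$ to be that point proves convergence. Finally, let $K\to\infty$. ∎

## B Proof of Theorem 4.1

### B.1 The solutions and the noise

For $u\in\mathbb R^3$, define the table $Q[u]$ as follows:

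- It equals $u^i$ on $1_i,\dots,7_i$.
- It equals $u^i+3$ at $8_i$ and $u^i+1$ at $9_i$.
- It equals $(1-\beta)(u^i+3)+\beta u^{i+1}$ at $10_i$, and that value plus $3$ at $11_i$.

**Lemma B.1.** Assumption 1 holds and $g=0$. The solutions are the tables $Q[u]$ with $u^i-u^{i+1}\le1$ for all $i$.

*Proof.* These constraints imply $|u^i-u^j|\le2$, and (4) then shows that $Q[u]$ is a solution with $g=0$.

Conversely, take any solution. By (4), its value function $V$ is nondecreasing around ring $i$, so it equals a constant $u^i$ there. Equality at $3_i$ gives $V(7_i)\ge u^i$, while $V(7_i)\le V(5_i)=u^i$. Equality at $6_i$ gives $u^i\le u^{i+1}+1$. The remaining entries are then determined by (1).

With zero rewards, a solution satisfies $V\le\mathsf PV$ for the irreducible nominal chain, so it is constant. ∎

A natural estimator has no noise at a deterministic transition. At $[x\,|\,y]$, let $\xi$ be its output on the indicator of $y$. Property 2 gives

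$$\hat\sigma(V)=V(x)+\xi\,(V(y)-V(x))\qquad\text{when }V(y)\ge V(x).\tag{8}$$

A similar formula holds in the other case, so (3) is satisfied.

The variable $\xi$ has mean zero and finite variance. Its variance is also positive. Indeed, the laws of the stopped sample are equivalent for all values of $\epsilon\in(0,1)$. If $\xi$ vanished almost surely for one value, it would vanish for all, contradicting unbiasedness for $\epsilon>\epsilon_0$.

Theorem 3.3 proves the first case of Theorem 4.1. From now on, assume $\tau_n\to\infty$.

### B.2 The slow recursion

Write $V_n=V_{Q_n}$. Let $u_n^i$ be the average of the six ring entries $Q_n(1_i,1),V_n(2_i),\dots,V_n(6_i)$. Put $\Delta_n=\|Q_n-Q[u_n]\|$, which tends to zero almost surely by Proposition 3.1. Define

$$\begin{aligned}Z_n^i&=Q_n(1_i,2)-Q_n(1_i,1),&D_n^i&=V_n(11_i)-V_n(2_i),\\ \bar Z_n^i&=V_n(4_i)-V_n(7_i),&\bar D_n^i&=V_n(8_{i-1})-V_n(5_i).\end{aligned}$$

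Direct substitution gives

$$D_n^i-\beta\bar D_n^i=6(1-\beta)+\beta(u_n^{i+1}-u_n^{i-1})+O(\Delta_n).\tag{9}$$

At every solution, $D^i$, $\bar D^i$ and $V(8_i)-V(2_{i+1})$ are at least $1$. Let $\mathcal U$ be any bounded set of tables on which they are at least $1/2$. Fix a large $n_0$, and let $\nu$ be the first time $n\ge n_0$ with $Q_n\notin\mathcal U$. The recursions below hold for $n_0\le n<\nu$.

By (8), each of the six pairs $(Z,D)$ satisfies

$$Z_{n+1}=(1-\alpha_n)Z_n+\alpha_nD_n\eta_{n+1},\tag{10}$$

where $\eta_{n+1}$ is the difference of two independent copies of $\xi$. Let $Y_n\le2\Delta_n$ be the largest of the six values $|Z_n|$. Lemma D.1 gives $\|Y_{n+1}\mathbf 1_{n<\nu}\|_{L^2}=O(b_n)$.

Now sum the updates around ring $i$, using (4) and $V_n(1_i)=Q_n(1_i,1)+[Z_n^i]_+$. The linear terms cancel, leaving

$$u_{n+1}^i=u_n^i+\alpha_n\Big(\tfrac16[Z_n^i]_+-\tfrac\beta6[\bar Z_n^i]_+-R_n^i-f(Q_n)+M_{n+1}^i\Big).\tag{11}$$

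Here $R_n^i=\frac\beta6[V_n(1_i)-V_n(9_{i+1})]_+$, and $M^i$ is the average noise of the six entries.

We next replace the positive parts by their averages. Let $z_0=\sqrt{\alpha_0}\,\eta_0$ and $z_{n+1}=(1-\alpha_n)z_n+\alpha_n\eta_{n+1}$, and put $\mu_n=\mathbb E[z_n]_+$. The sum $v_n$ of the squared coefficients in $z_n$ obeys $v_{n+1}=(1-\alpha_n)^2v_n+\alpha_n^2$, so $v_n\ge\alpha_n/2$ by induction. Since $z_n$ is symmetric, Lemmas D.1 and D.2 give

$$c\sqrt{\alpha_n}\le\mu_n\le Cb_n.\tag{12}$$

Let $z_k^{n,z}$ follow the same recursion, started from $z$ at time $n$, and set

$$h_n(z)=\sum_{k\ge n}\alpha_k\big(\mathbb E[z_k^{n,z}]_+-\mu_k\big).$$

We have $\sum_{k\ge n}\alpha_k\prod_{n\le j<k}(1-\alpha_j)\le1$. Hence the series converges, $h_n$ is 1-Lipschitz, and $|h_n(z)|\le|z|+Cb_n$. By construction,

$$h_n(z)-\mathbb Eh_{n+1}\big((1-\alpha_n)z+\alpha_n\eta_{n+1}\big)=\alpha_n([z]_+-\mu_n).\tag{13}$$

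For each pair $(Z,D)$, put $J_n=D_nh_n(Z_n/D_n)$. The four states defining $D^i$ and $\bar D^i$ have deterministic transitions, so $|D_{n+1}-D_n|\le C\alpha_n\Delta_n$. On $d\ge1/4$, the map $d\mapsto d\,h_{n+1}(z/d)$ is Lipschitz with constant $C(|z|+b_n)$. Applying (13) at $z=Z_n/D_n$ therefore gives

$$\alpha_n[Z_n]_++J_{n+1}-J_n=\alpha_n\mu_nD_n+\alpha_nL_{n+1}+O\big(\alpha_n\Delta_n(Y_{n+1}+b_n)\big).$$

Here $\alpha_nL_{n+1}$ is $D_nh_{n+1}(Z_{n+1}/D_n)$ minus its conditional mean. So $L_{n+1}$ is a martingale difference with bounded conditional variance, and it depends on the new samples only through $\eta_{n+1}$.

Set $w_n^i=u_n^i+(J_n^i-\beta\bar J_n^i)/6$ and $\gamma_n=\beta\alpha_n\mu_n/6$. Then $w_n-u_n=O(\Delta_n+b_n)$. Combining the last display with (9) and (11) yields

$$w_{n+1}^i=w_n^i+\gamma_n(w_n^{i+1}-w_n^{i-1})-\alpha_nR_n^i+k_n+\alpha_nX_{n+1}^i+\varepsilon_n^i.\tag{14}$$

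The term $k_n$ is the same for all $i$. Each $X^i$ is a martingale difference with bounded conditional variance, and

$$|\varepsilon_n^i|\le C\alpha_n(\Delta_n+b_n)(Y_{n+1}+b_n).\tag{15}$$

### B.3 Only the center can be a limit

Take $\mathcal U$ to be a neighborhood of $\mathcal Q$. Almost surely, $\nu=\infty$ for all large $n_0$. Let $\Gamma_n=\sum_{n_0\le k<n}\gamma_k$, which tends to infinity by (12).

Bounded convergence gives $\|\Delta_n\mathbf 1_{n<\nu}\|_{L^2}\to0$. So (15) gives $\mathbb E|\varepsilon_n^i|\mathbf 1_{n<\nu}=o(\alpha_nb_n)$. By (6) and (12), the accumulated stopped errors are $o(\Gamma_n)$ in $L^1$, and hence almost surely along a subsequence. The stopped martingale $\sum_n\alpha_nX_{n+1}^i$ converges.

Suppose that $\nu=\infty$ and $Q_n\to Q[u]$. Subtract from (14) its average over $i$, sum over time, and divide by $\Gamma_n$. Along the subsequence,

$$u^{i+1}-u^{i+2}=\lim_n\frac1{\Gamma_n}\sum_{n_0\le k<n}\alpha_k\Big(R_k^i-\frac13\sum_jR_k^j\Big).$$

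If $u^i-u^{i+1}<1$, then $R_k^i=0$ eventually, and so $u^{i+1}-u^{i+2}\le0$. The three differences sum to zero, so at least one is below $1$. Going around the cycle shows that all three are nonpositive, and hence zero.

The only possible limit is therefore the center $Q^{\rm c}\in\mathcal Q$, at which the three levels are equal.

### B.4 The center is not a limit

Now take $\mathcal U$ to be a small neighborhood of $Q^{\rm c}$ on which also $V(9_{i+1})-V(1_i)\ge1/2$. Then $R_n^i=0$ before $\nu$. We claim that

$$\|\Delta_n\mathbf 1_{n<\nu}\|_{L^2}=O(b_n).\tag{16}$$

The six differences in (10) already satisfy this bound. The deviations of the ring entries from $u_n^i$ follow a linear recursion with matrix $(1-\alpha_n)I+\alpha_n\mathsf S$, where $\mathsf S$ is the cyclic shift. On vectors of sum zero, this matrix has Euclidean norm at most $1-c\alpha_n$. The inputs are $O(Y_n)$ plus martingale noise of bounded variance, so Lemma D.1 applies.

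Apply the same lemma in turn to the entries of $Q_n-Q[u_n]$ at $8_i$, $9_i$, $10_i$ and $11_i$. Each has multiplier $1-\alpha_n$, inputs bounded by the quantities already treated, and noise of bounded variance. The offset cancels in every case. This proves (16), and so $\mathbb E|\varepsilon_n^i|\mathbf 1_{n<\nu}\le C\alpha_nb_n^2$.

Let $\omega=\exp(2\pi\mathrm i/3)$ and $\zeta_n=\sum_j\omega^jw_n^j$, and define $X_n$ and $\varepsilon_n$ in the same way. Equation (14) becomes

$$\zeta_{n+1}=(1-\mathrm i\sqrt3\,\gamma_n)\zeta_n+\alpha_nX_{n+1}+\varepsilon_n.$$

The sample at $6_0$ contributes $\frac16\xi\,(V_n(9_1)-V_n(1_0))$ to $X_{n+1}$. The rest of $X_{n+1}$ is conditionally centered and independent of this sample. Jensen's inequality gives $\mathbb E[|X_{n+1}|\mid\mathcal F_n]\ge c$. For $n\ge\nu$, redefine $X_{n+1}$ to be this $\xi$ and set $\varepsilon_n=0$, so that the moment bounds hold at all times.

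Put $\Pi_{N,n}=\prod_{k=N}^n(1-\mathrm i\sqrt3\,\gamma_k)$. These numbers are deterministic, and $1\le|\Pi_{N,n}|\le C$ because $\sum_k\gamma_k^2<\infty$. On the event $A=\{\nu=\infty,\ Q_n\to Q^{\rm c}\}$ we have $\zeta_n\to0$, so

$$\Big|\zeta_N+\sum_{n\ge N}\frac{\alpha_nX_{n+1}}{\Pi_{N,n}}\Big|\le\sum_{n\ge N}|\varepsilon_n|.$$

Let $\rho_N^2=\sum_{n\ge N}\alpha_n^2$ and $\tilde\rho_N^2=\sum_{n\ge N}\alpha_nb_n^2$. By Lemma D.2, there is $c_0>0$ such that

$$\mathbb P(A\mid\mathcal F_N)\le1-c_0+\mathbb P\Big(\sum_{n\ge N}|\varepsilon_n|\ge c_0\rho_N\ \Big|\ \mathcal F_N\Big).\tag{17}$$

By (6), the last term has expectation at most $C\tilde\rho_N^2/\rho_N\le C(\rho_N^2+b_N^2)/\rho_N$.

There are infinitely many $N$ with $b_N\le\rho_N$. Otherwise (6) would give $\tilde\rho_N\le Cb_N$ eventually, and then

$$\alpha_Nb_N\le C\,\frac{\tilde\rho_N^2-\tilde\rho_{N+1}^2}{\tilde\rho_N}\le2C(\tilde\rho_N-\tilde\rho_{N+1})$$

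would be summable, contradicting $\tau_n\to\infty$.

Along these $N$, the last term of (17) tends to zero in probability. Since $\mathbb P(A\mid\mathcal F_N)\to\mathbf 1_A$ almost surely, we get $\mathbb P(A)=0$. A union over $n_0$, together with Section B.3, completes the proof. ∎

## C Proof of Theorem 5.1

### C.1 The solution set

Call a solution *strict* if, at each state of a class, only critical actions are greedy. The following facts belong to the theory of Schweitzer and Federgruen (1978). We include short proofs.

**Lemma C.1.**

1. Critical actions are greedy for every solution, and two solutions differ by a constant on each class.
2. For solutions $Q,Q'$, the maximum of $Q-Q'$ is attained on a class.
3. Strict solutions are dense among all solutions.

*Proof.* We have $\sum_{s,a}\mu(s,a)(V_Q(s)-Q(s,a))=g-\mu r=0$, so critical actions are greedy. The function $d=V_Q-V_{Q'}$ is then harmonic for $\pi$ on each class, and hence constant there.

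The maximizers of $d$ are closed under a policy greedy for $Q$. A recurrent class of this policy among them has gain $g$, so its pairs are critical. Since $(Q-Q')(s,a)=\mathsf P^a_sd$, the second claim follows.

For the third, apply strict complementarity to the linear program that maximizes $\mu r$ over invariant distributions. It gives $V^\circ$ with $V^\circ(s)\ge r(s,a)-g+\mathsf P^a_sV^\circ$, where equality holds exactly on the critical pairs. For $0<\lambda<1$, the function $V^\lambda=(1-\lambda)V_Q+\lambda V^\circ$ has the same property.

Run value iteration with rewards $r-g$ from $V^\lambda$. It decreases, leaves the states of the classes unchanged, and stays within $\|V^\lambda-V_Q\|$ of $V_Q$. Its limit gives a strict solution, which tends to $Q$ as $\lambda\to0$. ∎

### C.2 A single class

Fix a solution $Q^*$. Let $W_n^j$ follow (7) in the MDP restricted to $\mathcal C_j$, started at $Q^*$ and driven by the same samples as $W_n$.

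**Lemma C.2.** Almost surely, $W_n^j-Q^*-\kappa_j\tau_ne$ converges to a constant vector on $\mathcal C_j$.

*Proof.* Drop the index $j$ from $G_j$, $\Sigma_j$ and $\kappa_j$, and put $Y_n=W_n^j-Q^*$. Then

$$Y_{n+1}=Y_n+\alpha_n(GY_n-Y_n+\xi_{n+1}+N_{n+1}).$$

Here $\xi_{n+1}(s,a)=V_{Q^*}(s')-\mathsf P^a_sV_{Q^*}$. The vectors $\xi_n$ are bounded and i.i.d., with covariance $\Sigma$. The term $N_{n+1}$ is a martingale difference with $\|N_{n+1}\|\le\operatorname{Span}Y_n$.

A fixed point of $G$ is superharmonic for the irreducible chain induced by $\pi$, so it is constant. Proposition 3.1, applied to the restricted MDP, gives $\operatorname{Span}Y_n\to0$.

*Step 1: a forced ODE.* For piecewise continuous inputs, consider

$$\dot z=G(z+U)-z+\varepsilon.\tag{18}$$

The Euler step $z\mapsto(1-h)z+hG(z+U)$ is monotone and nonexpansive in $z$, and is jointly sublinear in $(z,U)$. Passing to the limit, any two solutions satisfy

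$$\|z(t)-z'(t)\|\le\|z(s)-z'(s)\|+\int_s^t\big(\|U-U'\|+\|\varepsilon-\varepsilon'\|\big).\tag{19}$$

Let $\Lambda_{s,t}[U]=\max z(t)$ when $z(s)=0$ and $\varepsilon=0$. By the same limit, $\Lambda_{s,t}$ is sublinear in $U$.

Unforced trajectories converge to constants, uniformly on compact sets, as in Appendix A. By positive homogeneity, the unforced flow therefore halves the span within a fixed time. Combining this with (19), there is $\lambda>0$ such that every solution with $z(0)=0$ satisfies

$$\operatorname{Span}z(t)\le C\int_0^te^{-\lambda(t-v)}\big(\|U(v)\|+\|\varepsilon(v)\|\big)\,dv.\tag{20}$$

*Step 2: Gaussian input.* Let $O(t)=\int_{-\infty}^te^{-(t-v)}\Sigma^{1/2}dB(v)$ and $m(t)=\mathbb E\Lambda_{0,t}[O]$. Since $G$ commutes with adding constants, (19) gives, for $\varepsilon=0$,

$$\big|\max z(t)-\max z(s)-\Lambda_{s,t}[U]\big|\le\operatorname{Span}z(s).\tag{21}$$

By stationarity and (20), $|m(s+t)-m(s)-m(t)|\le C$. Fekete's lemma gives a number $\kappa$ with $|m(t)-\kappa t|\le C$. This is the rate in (5), because $y=z+O$ solves that equation.

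Define $a(t)=\sqrt{\alpha_n}$ on $[t_n,t_{n+1})$, so that $\int_0^{t_n}a=\tau_n$. We claim that

$$\Big|\mathbb E\Lambda_{s,t}[aO]-\kappa\int_s^ta\Big|\le Ca(s).\tag{22}$$

The unforced flow fixes $0$ and does not increase the maximum. Hence $\mathbb E\Lambda_{s,t}[\mathbf 1_IO]\le\kappa|I|+C$ for every interval $I\subset[s,t]$.

Both $a$ and $a(s)-a$ are monotone on $[s,t]$. Each is therefore a nonnegative combination of interval indicators with total weight at most $a(s)$. Sublinearity gives the upper bound in (22) for both functions. The lower bound for $a$ then follows from

$$\Lambda_{s,t}[aO]\ge a(s)\Lambda_{s,t}[O]-\Lambda_{s,t}[(a(s)-a)O].$$

*Step 3: comparing the true noise with the Gaussian input.* Let $U=U^\xi+U^N$ be the filter of $\xi+N$. Extend it as a constant on each interval $[t_n,t_{n+1})$. We show that, for a suitable coupling,

$$\int_0^\infty\|U(t)-a(t)O(t)\|\,dt<\infty\quad\text{almost surely}.\tag{23}$$

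The sequence $Z_n=Y_n-U_n$ satisfies $Z_{n+1}=Z_n+\alpha_n(G(Z_n+U_n)-Z_n)$. Its linear interpolation solves (18), with

$$\|\varepsilon\|\le2\alpha_n(\operatorname{Span}Y_n+\|U_n\|)\quad\text{on }[t_n,t_{n+1}).\tag{24}$$

Stop at the first time $\nu$ with $\operatorname{Span}Y_\nu>K$. Before $\nu$, the noise and $U$ are bounded. Lemma D.1 gives $\|U_n\mathbf 1_{n<\nu}\|_{L^2}=O(b_n)$.

For $k\le n$ we have $b_k\le b_ne^{2\theta(t_n-t_k)}$. With $2\theta<\lambda$, Minkowski's inequality in (20) then gives $\|\operatorname{Span}(Y_n)\mathbf 1_{n<\nu}\|_{L^2}=O(b_n)$. A second use of Lemma D.1 gives $\|U_n^N\mathbf 1_{n<\nu}\|_{L^2}=O(b_n^2)$. Letting $K\to\infty$ and using (6), we obtain $\sum_n\alpha_n\|U_n^N\|<\infty$ and $U_n\to0$ almost surely.

For $U^\xi$ we use the strong approximation theorem of Zaitsev (1998). On an extended probability space, bounded centered i.i.d. vectors $\xi_n$ can be coupled with centered i.i.d. Gaussian vectors $\eta_n$ of the same covariance so that

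$$S_n=\sum_{k\le n}(\xi_k-\eta_k)=O(\log n)\quad\text{almost surely}.$$

Choose $B$ with $\sqrt{\alpha_n}\,\eta_{n+1}=\Sigma^{1/2}(B(t_{n+1})-B(t_n))$. Put $E_n=U_n^\xi-\alpha_nS_n-\sqrt{\alpha_n}\,O(t_n)$. Then

$$\begin{aligned}E_{n+1}-(1-\alpha_n)E_n={}&(\alpha_n-\alpha_{n+1})S_{n+1}-\alpha_n^2S_n+(\sqrt{\alpha_n}-\sqrt{\alpha_{n+1}})O(t_{n+1})\\&+\sqrt{\alpha_n}\int_{t_n}^{t_{n+1}}(O(t)-O(t_n))\,dt.\end{aligned}$$

All four terms are absolutely summable almost surely:

- The first is summable by summation by parts, since $\sum_{n\ge1}\alpha_n/n<\infty$.
- The second is summable by the hypothesis on the stepsizes.
- The expected norms of the third telescope.
- The fourth is summable because $\sqrt{\alpha_n}\int_{t_n}^{t_{n+1}}\mathbb E\|O(t)-O(t_n)\|\,dt=O(\alpha_n^2)$.

Taking norms and telescoping gives $\sum_n\alpha_n\|E_n\|<\infty$. Together with the second and fourth bounds and the estimate on $U^N$, this proves (23).

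*Step 4: convergence.* Let $z$ solve (18) with input $aO$, $\varepsilon=0$ and $z(0)=0$. By (20), (23) and $U_n\to0$, we have $\operatorname{Span}z(t)\to0$. Put $\chi_n=\max z(t_n)-\kappa\tau_n$, and let $\mathcal G_n$ be generated by $B$ up to time $t_n$.

For $v\ge t_n$, the past enters $O(v)$ only through the term $e^{-(v-t_n)}O(t_n)$. Thus (19), (21) and (22) give, for all $m\ge n$,

$$\big|\mathbb E[\chi_m\mid\mathcal G_n]-\chi_n\big|\le\operatorname{Span}z(t_n)+C\sqrt{\alpha_n}\,(1+\|O(t_n)\|).\tag{25}$$

The right side tends to zero almost surely, since $\sum_n\alpha_n^2\,\mathbb E\|O(t_n)\|^4<\infty$.

The means of $\chi_m$ are bounded by (22). By (19) and Young's inequality, shifting $dB$ by $\phi\,dt$ changes $\chi_m$ by at most $C\|a\|_{L^2}\|\phi\|_{L^2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi_m\le C\sum_n\alpha_n^2$.

Hence a subsequence of $(\chi_m)$ has a weak $L^2$ limit $\chi$, and (25) holds with $\chi$ in place of $\chi_m$. The martingale $\mathbb E[\chi\mid\mathcal G_n]$ converges almost surely, so $\chi_n$ does too.

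Finally, let $d_n=Z_n-z(t_n)$, whose span tends to zero. Apply (19) after adding the constant $\max d_n$ to $z$. By (23) and (24), $\sup_{m\ge n}\|d_m-(\max d_n)e\|\to0$, so $d_n$ converges to a constant vector. Since $Y_n=z(t_n)+d_n+U_n$, the lemma follows. ∎

### C.3 Combining the classes

Fix a sample path on which Proposition 3.1 and Lemma C.2 hold. Let $\kappa^*=\max_j\kappa_j$, $\tilde W_n=W_n-\kappa^*\tau_ne$, and $\ell_j(n)=\max_{\mathcal C_j}(W_n-W_n^j)$.

The one-sample update is monotone and commutes with adding constants. This has two consequences:

- **(a)** The sequence $\min_{\mathcal C_j}(W_n-W_n^j)$ is nondecreasing.
- **(b)** If $W_n$ has a critical greedy action at every state of $\mathcal C_j$, then $\ell_j(n+1)\le\ell_j(n)$.

Fix a strict solution $\bar Q$. On $\mathcal C_j$, the sequence $W_n^j-\kappa_j\tau_ne-\bar Q$ tends to $y_je$ for some number $y_j$. Define

$$v_j(n)=\ell_j(n)+y_j-(\kappa^*-\kappa_j)\tau_n,\qquad\Phi_n=\max_jv_j(n).$$

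The distance from $\tilde W_n$ to the set of solutions tends to zero. Parts 1 and 2 of Lemma C.1 therefore give

$$\tilde W_n-\bar Q=v_j(n)+o(1)\ \text{ on }\mathcal C_j,\qquad\max(\tilde W_n-\bar Q)=\Phi_n+o(1).$$

Suppose $j$ attains $\Phi_{n+1}$. Since $\tilde W_{n+1}-\tilde W_n\to0$, the vector $\tilde W_n-\bar Q$ is within $o(1)$ of its maximum on all of $\mathcal C_j$. As $\bar Q$ is strict, the premise of (b) holds for large $n$. Hence

$$\Phi_{n+1}\le\Phi_n-(\kappa^*-\kappa_j)\alpha_n^{3/2}.\tag{26}$$

By (a), applied to a class of rate $\kappa^*$, the sequence $\Phi_n$ is bounded below. So it converges. Thus $\max(\tilde W_n-\bar Q)$ converges for every strict solution $\bar Q$, and by density for every solution.

The span of $\tilde W_n$ is bounded, so $\tilde W_n$ is bounded. Its limit points are solutions. For two limit points $F$ and $F'$, the choice $\bar Q=F$ gives $\max(F'-F)=\max(F-F)=0$. By symmetry, $F=F'$. Therefore $\tilde W_n$ converges, and so does $Q_n$. This proves part 1.

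Now let $\tau_n\to\infty$. Suppose that, for some strict $\bar Q$, the maximum of $Q_\infty-\bar Q$ is attained on no class of rate $\kappa^*$. Then the index $j$ in (26) eventually has $\kappa_j<\kappa^*$. This forces $\Phi_n\to-\infty$, a contradiction.

By density, for every solution $Q$, the maximum of $Q_\infty-Q$ is attained on a class of rate $\kappa^*$. This is the claimed minimality. If there is only one such class, any two solutions with this property differ by a constant, and $f(Q_\infty)=g$ fixes that constant. ∎

## D Technical Lemmas

**Lemma D.1.** Let $\nu$ be a stopping time and $k\in\{1,2\}$. Suppose that, from a bounded initial value and for $n<\nu$,

$$x_{n+1}=A_nx_n+\alpha_n(I_n+M_{n+1}).$$

Here $A_n$ is deterministic with Euclidean norm at most $1-\lambda\alpha_n$, the input $I_n$ is adapted, and $M_{n+1}$ is a martingale difference. Assume $\theta\le\lambda/8$ and

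$$\|I_n\mathbf 1_{n<\nu}\|_{L^2}=O(b_n^k),\qquad\|M_{n+1}\mathbf 1_{n<\nu}\|_{L^2}=O(b_n^{k-1}).$$

Then $\|x_{n+1}\mathbf 1_{n<\nu}\|_{L^2}=O(b_n^k)$. Moreover, the filter of an $L^2$-bounded martingale difference sequence tends to zero almost surely.

*Proof.* Let $v_n=\mathbb E\|x_n\|_2^2\mathbf 1_{n\le\nu}$. Orthogonality, convexity and $\alpha_n\le b_n^2$ give

$$v_{n+1}\le(1-\lambda\alpha_n)v_n+C\alpha_nb_n^{2k}.$$

Since $b_{n+1}^{2k}\ge(1-\lambda\alpha_n/2)b_n^{2k}$, induction gives $v_n=O(b_n^{2k})$.

For the last claim, the tails $r_n=\sum_{j\ge n}\alpha_jM_{j+1}$ tend to zero almost surely. Also $U_{n+1}+r_{n+1}=(1-\alpha_n)(U_n+r_n)+\alpha_nr_n$, so $U_n+r_n\to0$. ∎

**Lemma D.2.** Let $X_{n+1}$ be complex martingale differences with $\mathbb E[|X_{n+1}|\mid\mathcal F_n]\ge c$ and $\mathbb E[|X_{n+1}|^2\mid\mathcal F_n]\le C$. Let $a_n$ be deterministic with $\rho^2=\sum_{n\ge N}|a_n|^2<\infty$, and put $S=\sum_{n\ge N}a_nX_{n+1}$. There is $c_0>0$, depending only on $c$ and $C$, such that every $\mathcal F_N$-measurable $w$ satisfies

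$$\mathbb P(|S-w|\ge c_0\rho\mid\mathcal F_N)\ge c_0.$$

*Proof.* Work conditionally on $\mathcal F_N$. Burkholder's and Jensen's inequalities give

$$\|S\|_{L^{3/2}}\ge c_1\,\mathbb E\Big(\sum_n|a_nX_{n+1}|^2\Big)^{1/2}\ge c_1c\rho.$$

Also $\|S-w\|_{L^{3/2}}\ge|w|$, because $S$ has mean zero. With $Y=|S-w|$ and $s=\rho+|w|$, it follows that $\|Y\|_{L^{3/2}}\ge c_2s$ and $\|Y\|_{L^2}\le C_2s$. Hölder's inequality gives

$$(c_2s)^{3/2}\le(c_2s/2)^{3/2}+(C_2s)^{3/2}\,\mathbb P(Y\ge c_2s/2)^{1/4},$$

which proves the claim. ∎
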